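# Optimal Supervised Contrastive Embeddings with Fewer Dimensions than Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised contrastive learning (SupCL) combines a supervised loss with a self-supervised one. For $m$ classes of $n$ instances, Lee et al. (2025) proved that the combined loss is minimized by their Simplex-to-Simplex Embedding Model (SSEM), provided that the embedding dimension satisfies $d\ge mn-1$. We remove this assumption. First, we bound the distance from every minimizer to SSEM in every dimension. The upper and lower bounds match for $d\ge2m$, up to a factor depending only on the temperature $\tau$, and both vanish for $d\ge mn-1$. Second, we solve the large-sample problem exactly above a dimension that does not depend on $n$: each class is uniform on a sphere centered at a vertex of a regular simplex. At low temperature and for $m\ge3$, the critical dimension for this geometry has order $m\tau^{-3/2}/\sqrt{\log m}$. Finally, we show that the SSEM variance formula has relative error $O(1/d)$, which is sharp, and that the threshold for class collapse is the same for all $d\ge m$ but changes at $d=m-1$.

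## 1 INTRODUCTION

The supervised contrastive loss of Khosla et al. (2020) draws together the embeddings of instances that share a label. Its minimizers map each class to a single point (Graf et al., 2021). This *class collapse* discards information that is useful for transfer, and a common remedy is to add a self-supervised loss.

Lee et al. (2025) determined the minimizers of the combined loss. From them they derived a formula for the within-class variance and a criterion for collapse. Their proof needs a dimension essentially as large as the number of instances: with $d=128$ and ten classes, it allows twelve instances per class. Their experiments indicate that the conclusions survive in lower dimension, but SSEM with positive variance does not exist there.

This paper treats the lower dimensions. The contributions are as follows.

- In Sec. 4.1, we extend the optimality theorem of Lee et al. to all $d$ (Theorem 1). Their theorem is the case in which our error term is zero.
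- In Secs. 4.2 and 4.3, we identify the geometry that replaces SSEM when $d$ is fixed and $n$ grows (Theorem 2). We also find the order of the dimension at which it becomes optimal (Theorem 3).
- In Sec. 5, we prove the sharp error rate of the variance formula (Theorem 4), and we lower the dimension required by the collapse criterion from $mn-1$ to $m$ (Theorem 5).

## 2 RELATED WORK

**Combined Losses.** The closest work is Lee et al. (2025), whose loss we use unchanged. Earlier, Chen et al. (2022) studied the large-sample limit of a related loss for two or three classes. They showed that splitting each class into two points can beat both collapse and uniformity, without identifying the optimum. We use their splitting idea in Theorem 5.

**Single Losses.** Wang and Isola (2020) showed that the uniform law minimizes the large-sample self-supervised loss. Behnia and Thrampoulidis (2024) analyzed the supervised loss through its convexity in the Gram matrix, which is also our starting point for Theorem 1. Recent work treats class imbalance (Nguyen et al., 2026), weighted losses whose target geometry is realizable (Vock et al., 2026), and neural collapse with more classes than dimensions (Alcala et al., 2026). To our knowledge, no earlier work determines a non-collapsed minimizer of the combined loss for $0<\alpha<1$ and $d<mn-1$.

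**Tools.** Our lower bound at fixed dimension passes through the Sinkhorn negentropy of Feydy et al. (2019). We also use random projection (Johnson and Lindenstrauss, 1984) and alignment inequalities from low-rank matrix recovery (Tu et al., 2016; Ge et al., 2017).

## 3 PROBLEM FORMULATION

There are $m\ge2$ classes, $n\ge2$ instances per class, and $p\ge1$ views per instance. An embedding set $U$ consists of $N=mnp$ unit vectors $u_a\in\mathbb R^d$, with Gram matrix $G$. Put $\beta=1/\tau$, and give the ordered pair $(a,b)$ the loss
$$-\log\frac{e^{\beta G_{ab}}}{\sum_c e^{\beta G_{ac}}}.$$
Let $\mathcal L_{\rm Self}$ be its average over pairs from one instance, including $a=b$. Let $\mathcal L_{\rm Sup}$ be its average over pairs from distinct instances of one class. The SupCL loss is
$$\mathcal L=(1-\alpha)\mathcal L_{\rm Sup}+\alpha\mathcal L_{\rm Self},\qquad \alpha\in[0,1].$$

To treat finite and infinite samples together, let $Y$ be uniform on $\{1,\dots,m\}$ and let $X$ be a random unit vector. Primes on random variables denote an independent copy, and $\mathbb E'$ averages over that copy. Define
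$$H(X)=\mathbb E\log\mathbb E'e^{\beta X\cdot X'},\qquad V=\mathbb E\big|X-\mathbb E[X\mid Y]\big|^2,\qquad B=|\mathbb EX|^2,$$
$$F_\lambda=H(X)-\beta+\beta\lambda V .$$
Thus $V$ is the average within-class variance.

We identify $U$ with its empirical law and write $J\le V$ for the average variance among the views of an instance. The mean inner product is $1-J$ over the pairs in $\mathcal L_{\rm Self}$ and $1-\frac{nV-J}{n-1}$ over those in $\mathcal L_{\rm Sup}$. Therefore
$$\mathcal L(U)=\log N+F_\lambda+\beta(1-\lambda)J,\qquad \lambda=\frac{(1-\alpha)n}{n-1}.\tag{1}$$
For finite samples, $\lambda$ always has this value. The *large-sample problem* is to minimize $F_\lambda$ over all laws of $(Y,X)$, with $\lambda=1-\alpha$.

For an $N\times N$ matrix we write $\|E\|^2=N^{-2}\sum_{a,b}E_{ab}^2$. Positive constants $c_\tau,C_\tau$ depend only on $\tau$. Throughout,
$$k=d-m+1,\qquad \varepsilon=\Big(\frac1d-\frac1{mn-1}\Big)_+ .$$

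## 4 OPTIMAL EMBEDDING

### 4.1 Distance to SSEM in Every Dimension

A *simplex ETF* is a set of unit vectors $e_1,\dots,e_m$ with pairwise inner products $-1/(m-1)$. We parametrize SSEM by its within-class variance.

**Definition 1** (SSEM; Lee et al., 2025). For $v\in[0,1]$, the Gram matrix $G(v)$ has entries $1$ within an instance, $1-\frac{n}{n-1}v$ between distinct instances of a class, and $-\frac{1-v}{m-1}$ between classes.

The loss at $G(v)$ is the strictly convex function
$$\ell(v)=\log p+\log\Big(1+(n-1)e^{-\frac{\beta nv}{n-1}}+(m-1)n\,e^{-\frac{\beta(m-v)}{m-1}}\Big)+\beta\lambda v .$$
Let $v_*$ be its minimizer on $[0,1]$.

**Theorem 1** (Optimality in Every Dimension). *For every $d\ge1$, the Gram matrix of every minimizer of $\mathcal L$ satisfies*
$$v_*^2\,\varepsilon\ \le\ \|G-G(v_*)\|^2\ \le\ C_\tau\,\varepsilon .$$
*If $d\ge m$, then also $\|G-G(v_*)\|^2\le C_\tau\frac dk\,v_*^2\,\varepsilon$.*

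For $d\ge mn-1$ we obtain $G=G(v_*)$, which is the main theorem of Lee et al. For $d\ge2m$, the squared distance is $v_*^2\varepsilon$ up to a factor independent of $m,n,p,d$ and $\alpha$. The proof is in Appendix A.2.

### 4.2 Simplex-times-Sphere Model

SSEM gives each class its own $n-1$ directions in which to spread. At fixed dimension the classes must share directions.

**Definition 2** (Simplex-times-Sphere Model, STSM). Let $d\ge m$, and let $e_1,\dots,e_m$ be a simplex ETF with span $W$. An STSM with variance $v$ is the law of $(Y,X)$ with
$$X=\sqrt{1-v}\,e_Y+\sqrt v\,\theta,$$
where $\theta$ is independent of $Y$ and uniform on the unit sphere of $W^\perp\cong\mathbb R^k$.

Let $\Phi_k$ be the moment generating function of one coordinate of $\theta$, and put $A_k=\Phi_k'/\Phi_k$. Set
$$Z(t)=\frac{e^{\beta t}+(m-1)e^{-\beta t/(m-1)}}m,\qquad q(t)=\frac{Z'(t)}{\beta Z(t)}=1-\frac{m}{e^{\beta tm/(m-1)}+m-1}.$$
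The value of $F_\lambda$ at an STSM is
$$f(v)=\log Z(1-v)+\log\Phi_k(\beta v)-\beta+\beta\lambda v .$$
This function is strictly convex. For $0<\lambda<q(1)$, its minimizer is the unique root $v_k\in(0,1)$ of
$$q(1-v)=\lambda+A_k(\beta v).\tag{2}$$
With $t=1-v_k$, define
$$\Theta=\frac{(m-1)v_k}{t\,(1-q(t))},\qquad \Lambda=\frac{\beta^2t\,(1-q(t))}{m-1},\qquad M=\min\big\{1+\beta,\ 1600(1+\beta\sqrt t)\big\}.\tag{3}$$

### 4.3 Optimal Embeddings at Fixed Dimension

**Theorem 2** (Optimality of STSM). *Let $d\ge m$ and $0<\lambda<q(1)$, and suppose that*
$$k\ge2M\Theta.\tag{4}$$
*Then the minimizers of $F_\lambda$ are exactly the STSMs with variance $v_k$. Moreover, for every law of $(Y,X)$ there is a simplex ETF such that*
$$F_\lambda-f(v_k)\ \ge\ \frac{\Lambda}{16M}\,\mathbb E\big|\Pi_WX-\sqrt t\,e_Y\big|^2,\tag{5}$$
*where $\Pi_W$ is the orthogonal projection onto its span.*

Condition (4) involves only $m,d,\lambda,\tau$. It holds for all large $d$, since $v_k$ tends to the root $v_\infty<1$ of $q(1-v)=\lambda$. Since $v_k\le v_\infty$, it also holds for every $d\ge m$ once $\lambda$ is close to $q(1)$.

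For example, take $m=10$, $d=128$, $\lambda=1/2$ and $\tau=0.3$. Then $v_k<0.353$ and $A_k(\beta v_k)\le\beta v_k/k<0.01$. Hence $\Theta<11$ and $2M\Theta<96<k$.

Because (1) is exact, the theorem also applies to finite samples.

**Corollary 1.** *(a) If $\lambda=\frac{(1-\alpha)n}{n-1}$ satisfies the hypotheses of Theorem 2, every minimizer of $\mathcal L$ obeys*
$$0\le F_\lambda-f(v_k)+\beta(1-\lambda)J\le e^\beta/n .$$
*For fixed $k\ge2$ and $\tau$, the right side can be replaced by a quantity that decays faster than any power of $n$.*

*(b) If in addition $d=m$ and $n$ is even, the minimizers are exactly the following sets. All views of an instance coincide, and the instances of class $i$ are divided equally between the two points $\sqrt{1-v_1}\,e_i\pm\sqrt{v_1}\,\theta_0$, where $\theta_0$ is a unit normal to $W$.*

*(c) If $\lambda=1-\alpha$ satisfies the hypotheses of Theorem 2, every weak limit point of minimizers of $\mathcal L$ as $n\to\infty$ is an STSM with variance $v_k$.*

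A dimension condition is needed in Theorem 2, and (4) has the correct order at low temperature.

**Theorem 3** (Critical Dimension). *Let $d\ge m\ge3$.*

*(a) If $0<\lambda<q(1)$ and some STSM minimizes $F_\lambda$, then $k\ge\frac34\Theta$ and $k\ge\frac38(m-2)\beta v_k^2/\sqrt t$.*

*(b) For each $\lambda\in(0,1)$ there are $c_0,c_1,c_2>0$, depending only on $\lambda$, with the following property. Suppose $\tau\log m\le c_0$, and put*
$$k_c=\frac{m}{\tau^{3/2}\sqrt{\log m}} .$$
*If $k\ge c_2k_c$, every minimizer of $F_\lambda$ is an STSM. If $k\le c_1k_c$, none is.*

The proofs are in Appendices A.3–A.6.

## 5 PREVENTING CLASS COLLAPSE

### 5.1 Variance of Optimal Embeddings

Theorem 1 controls the variance only to order $\sqrt\varepsilon$. The true error is smaller.

**Theorem 4** (Variance). *Let $d\ge m$ and $\alpha<1$. Every minimizer of $\mathcal L$ satisfies*
$$|V-v_*|\le C\,v_*\,\varepsilon,$$
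*where $C$ depends only on $m,\alpha,\tau$. The rate is sharp: if $0<1-\alpha<q(1)$, then as $d\to\infty$,*
$$\lim_{n\to\infty}\frac{V}{v_*}=1-\frac{m-1}{\alpha\,(m-(m-1)\alpha)}\cdot\frac1d+O(d^{-2}).$$

In the large-sample limit, a finite dimension therefore reduces the variance, and the leading relative correction does not depend on the temperature. The proof is in Appendix A.7.

### 5.2 The Collapse Threshold

Lee et al. found the threshold
$$\alpha_c=1-\frac{n-1}n\,q(1)=\frac{mn-1+e^{\beta m/(m-1)}}{mn-n+n\,e^{\beta m/(m-1)}}$$
for $d\ge mn-1$.

**Theorem 5** (Preventing Class Collapse).

*(a) If $d\ge m-1$ and $\alpha\le\alpha_c$, every minimizer of $\mathcal L$ has Gram matrix $G(0)$.*

*(b) If $d\ge m$ and $\alpha>\alpha_c$, every minimizer has $V>0$. If also $k\ge C_\tau m^2$, every class has positive variance.*

*(c) If $d=m-1$, the conclusion of (a) holds in the larger range*
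$$\alpha<\alpha_c+\frac{n-1}n\cdot\frac{1-q(1)}{(1+\tau)(m-1)} .$$

Part (c) shows that $d\ge m$ cannot be relaxed in (b). The proof is in Appendix A.8.

## 6 CONCLUSION

The predictions of SSEM do not require a dimension that grows with the sample size. Its collapse threshold is exact for $d\ge m$, and its variance is accurate to order $1/d$. Under condition (4), the exact large-sample optimum is a product of a simplex and a sphere.

Some questions remain open. For $d<mn-1$ we determine non-collapsed finite-sample minimizers exactly only in Corollary 1(b); at $\alpha=1$ the general question is a Thomson-type problem. We do not identify the large-sample optimum below the critical dimension. Our constants $C_\tau$ are exponential in $1/\tau$.

## A PROOFS

### A.1 Expansion Around SSEM

At $G(v)$, let $P_0,P_1,P_2$ be the softmax masses that a row gives to its own instance, to the rest of its class, and to the other classes. Then
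$$\ell'(v)=\beta\Big(\lambda-\frac n{n-1}P_1+\frac{P_2}{m-1}\Big).$$
Also, $\ell''/\beta^2$ is the variance of the values $0,-\frac n{n-1},\frac1{m-1}$ under these masses. For a matrix with entries in $[-1,1]$, every softmax weight lies in $[e^{-2\beta}/N,\,e^{2\beta}/N]$. Hence
$$|\ell'|\le3\beta,\qquad \frac{\beta^2e^{-4\beta}}{4m}\le\beta^2P_1P_2\le\ell''\le3\beta^2.\tag{6}$$
We have $\ell'(0)=\beta(\lambda-q(1))$, so $v_*>0$ exactly when $\alpha>\alpha_c$. At $\bar v=\frac{m(n-1)}{mn-1}$, all entries between distinct instances agree. This gives $\ell'(\bar v)=\beta\lambda\ge0$, so $v_*\le\bar v<1$.

**Lemma A.1.** *For every $U$ and $v\in[0,1]$, with $E=G-G(v)$,*
$$\mathcal L(U)=\ell(v)+\ell'(v)(V-J-v)+\frac{\beta mP_2}{m-1}(B+J)+\mathcal R,\tag{7}$$
*where $\frac{\beta^2}2e^{-2\beta}(\|E\|^2-B)_+\le\mathcal R\le\frac{\beta^2}2e^{2\beta}\|E\|^2$. Consequently,*
$$\mathcal L(U)-\ell(v_*)\ge c_\tau\big(\|G-G(v_*)\|^2+B+J\big).\tag{8}$$

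*Proof.* The averages of $E$ over the three kinds of pairs are
$$E_0=-J,\qquad E_1=\frac{J-n(V-v)}{n-1},\qquad E_2=\frac{mB+V-v}{m-1}.\tag{9}$$
The linear Taylor term is $\beta\big(\sum_iP_iE_i+\lambda(V-v)+(1-\lambda)J\big)$, which rearranges to the two middle terms of (7).

The second derivative of the log-sum-exp of row $a$ is $\beta^2$ times a softmax variance of row $a$ of $E$. This variance is within a factor $e^{2\beta}$ of the variance under uniform weights. The rows of $G(v)$ sum to zero, so row $a$ of $E$ has mean $u_a\cdot\mathbb EX$, whose square is at most $B$. This gives the bounds on $\mathcal R$.

At $v_*$, either $\ell'(v_*)=0$, or $v_*=0$ and $\ell'(0)\ge0$. Now (8) follows from $J\le V$ and $\frac{m}{m-1}P_2\ge e^{-2\beta}$. ∎

### A.2 Optimality in Every Dimension

**Lemma A.2.** *Let $\Pi$ be a uniformly random orthogonal projection of rank $d_0$ in $\mathbb R^{d_1}$, where $1\le d_0<d_1$. Put $\hat u=\Pi u/|\Pi u|$ and $\eta=1/d_0-1/d_1$. For unit vectors $u,w$, the mean and the second moment of $\hat u\cdot\hat w-u\cdot w$ are $O(\eta)$, with absolute constants.*

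*Proof.* The matrix $\Xi=\frac{d_1}{d_0}\Pi-I$ has mean zero. Since $|\Pi u|^2$ has law $\mathrm{Beta}(\frac{d_0}2,\frac{d_1-d_0}2)$,
$$\mathbb E(u^\top\Xi u)^2=\frac{2(d_1-d_0)}{d_0(d_1+2)}\le2\eta.$$
Polarization gives the same bound for $u^\top\Xi w$. With $x=(u^\top\Xi u,\ w^\top\Xi w,\ u^\top\Xi w)$,
$$\hat u\cdot\hat w=\frac{u\cdot w+x_3}{\sqrt{(1+x_1)(1+x_2)}} .$$
This differs from $u\cdot w$ by $O(|x|)$, and from its linearization at $x=0$ by $O(|x|^2)$. For $|x|\le\frac12$ both bounds follow from Taylor's theorem, and otherwise from $|\hat u\cdot\hat w|\le1$. Take expectations. ∎

*Proof of Theorem 1.* If $\varepsilon=0$, then $G(v_*)$ is feasible and (8) applies. Assume $\varepsilon>0$ and write $v=v_*$.

**Lower bound.** The matrix $G(v)/N$ has eigenvalues $\frac{1-v}{m-1}$ and $\frac v{m(n-1)}$, with multiplicities $m-1$ and $m(n-1)$, and its other eigenvalues are zero. Since $v\le\bar v$, the listed eigenvalues are at least $s=v/(mn-1)$.

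Put $j=mn-1-d$. The matrix $G/N$ has the same trace and rank at most $d$. In decreasing order, $j$ of the trailing eigenvalues therefore differ by at least $s$, and the first $d$ differences sum to at least $js$. The Hoffman–Wielandt inequality gives
$$\|G-G(v)\|^2\ge js^2+(js)^2/d=v^2\varepsilon .$$

**First upper bound.** Realize $G(v)$ in $\mathbb R^{mn-1}$ and apply Lemma A.2 with $d_0=d$. The projected set has $J=0$. Its values of $v-V$ and $B$ are averages of entries of $E$. By (6) and (7), its expected loss is at most $\ell(v)+C_\tau\varepsilon$. Now apply (8) to a minimizer.

**Second upper bound.** By (8), it suffices to prove that for $d\ge m$,
$$\min\mathcal L-\ell(v)\le C_\tau\tfrac dk\,v^2\varepsilon.\tag{10}$$
If $v=0$, then $G(v)$ is feasible. If $v>\frac18$, the previous step suffices.

Otherwise write SSEM as $u_a=\sqrt{1-v}\,e_{i(a)}+\sqrt v\,\theta_a$, where $i(a)$ is the class of $a$. Here the unit vectors $\theta_a\in\mathbb R^{m(n-1)}$ form one regular simplex for each class, in mutually orthogonal subspaces. Project them to dimension $k$ as in Lemma A.2, so that
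$$\eta=\frac1k-\frac1{m(n-1)}\le\frac{2d}k\varepsilon.$$
Let $\bar\theta$ be the mean of the $\hat\theta_a$. Since the $\theta_a$ sum to zero, $\mathbb E|\bar\theta|^2=O(\eta)$. Set
$$z_a=\sqrt v\,(\hat\theta_a-\bar\theta),\qquad \tilde u_a=\sqrt{1-|z_a|^2}\,e_{i(a)}+z_a .$$
Then $|z_a|^2\le\frac12$ and $\sum_az_a=0$. Moreover,
$$z_a\cdot z_b=v\,\hat\theta_a\cdot\hat\theta_b+O(v|\bar\theta|),\qquad \sqrt{1-|z_a|^2}=\sqrt{1-v}+O(v|\bar\theta|).$$
So this set has $J=0$ and $\mathbb E(\|E\|^2+B)=O(v^2\eta)$. Since $\ell'(v)=0$, (7) gives (10). ∎

### A.3 A Lower Bound by Kernel Scaling

For compactly supported signed measures, put
$$K\nu(x)=\int e^{\beta x\cdot x'}d\nu(x'),\qquad \langle\mu,\nu\rangle=\int K\nu\,d\mu.$$
This is an inner product, because $\langle\nu,\nu\rangle=\sum_j\frac{\beta^j}{j!}|\int x^{\otimes j}d\nu|^2$ and moments determine such measures.

We use the following scaling theorem. *For every bounded random vector $X$, there is a continuous $\psi>0$ on its support such that*
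$$\psi(x)\,\mathbb E'\big[\psi(X')e^{\beta x\cdot X'}\big]=1\quad\text{on that support.}$$
This is Proposition 1 and equation (10) of Feydy et al. (2019) for the cost $|x-x'|^2/2$. Their uniqueness statement allows the two potentials to be taken equal, and we absorb $e^{-\beta|x|^2/2}$ into $\psi$.

Define $S(X)=-2\mathbb E\log\psi(X)$. Up to scaling and a second-moment term, this is their Sinkhorn negentropy, and part (ii) below is a dual form of its convexity.

**Lemma A.3.** *Let $X$ be bounded, with law $\mu$.*

*(i) $H(X)\ge S(X)=S(X-\mathbb EX)+\beta|\mathbb EX|^2$.*

*(ii) For every nonzero, finite, positive, compactly supported measure $\nu$,*
$$S(X)\ge2\,\mathbb E\log K\nu(X)-\log\langle\nu,\nu\rangle.$$
*If equality holds, then $\nu$ is a multiple of $\psi\mu$.*

*Proof.* (i) The density $P=\psi(X)\psi(X')e^{\beta X\cdot X'}$ has mean one given either argument. By Jensen's inequality,
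$$\log\mathbb E'e^{\beta X\cdot X'}=-\log\psi(X)+\log\mathbb E'\frac P{\psi(X')}\ge-\log\psi(X)-\mathbb E'[P\log\psi(X')].$$
Averaging gives $H\ge S$. If $\bar x=\mathbb EX$ and $\tilde\psi$ scales $X-\bar x$, then $\tilde\psi(x-\bar x)e^{-\beta\bar x\cdot x+\beta|\bar x|^2/2}$ scales $X$. This gives the identity.

(ii) Since $\langle\psi\mu,\psi\mu\rangle=1$, the inequalities of Jensen and Cauchy–Schwarz give
$$\mathbb E\log(\psi K\nu)(X)\le\log\langle\psi\mu,\nu\rangle\le\tfrac12\log\langle\nu,\nu\rangle.$$
Equality in the second step forces proportionality. ∎

We also need estimates on $\Phi_k$. The product formula for the Bessel function of order $k/2-1$ (Watson, 1944, §15.41) gives $\Phi_k(x)=\prod_j(1+\gamma_jx^2)$ with $\gamma_j>0$. Comparison with $\Phi_k(x)=1+\frac{x^2}{2k}+\frac{x^4}{8k(k+2)}+\cdots$ yields
$$\sum_j\gamma_j=\frac1{2k},\qquad\sum_j\gamma_j^2=\frac1{2k^2(k+2)}.$$
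Therefore, for $x\ge0$,
$$\frac xk\Big(1-\frac{x^2}{k^2}\Big)\le A_k(x)\le\frac xk.\tag{11}$$
For $v>0$, put $h(s)=2\log\Phi_k(\beta\sqrt{vs})$ and $\zeta=\beta^2v/k$. The product formula gives $h''\ge-\zeta^2/(k+2)$ on $[0,\infty)$. Hence
$$h(s)\ge2\log\Phi_k(\beta v)+\beta A_k(\beta v)(s-v)-\frac{\zeta^2}{2(k+2)}(s-v)^2.\tag{12}$$

### A.4 Rigidity of the Simplex

The next lemma is a form of the alignment inequalities of Tu et al. (2016) and Ge et al. (2017).

**Lemma A.4.** *Let $y,w$ be bounded random vectors in the same space, and let $\Delta=y\cdot y'-w\cdot w'$. There is an orthogonal $O$ such that $\delta=y-Ow$ satisfies $\mathbb E(\delta\cdot\delta')^2\le2\mathbb E\Delta^2$. If $\mathbb Eww^\top=\sigma I$, then also $\mathbb E\Delta^2\ge\frac34\sigma\,\mathbb E|\delta|^2$.*

*Proof.* By polar decomposition, replace $w$ by $Ow$ so that $\mathbb Eyw^\top$ is symmetric and positive semidefinite. Put $\mathsf A=\mathbb E\delta\delta^\top$, $\mathsf B=\mathbb E\delta w^\top$ and $\mathsf C=\mathbb Eww^\top$. Then $\mathsf B$ is symmetric, $\langle\mathsf A,\mathsf B+\mathsf C\rangle\ge0$, and
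$$\mathbb E\Delta^2=\|\mathsf A\|_F^2+4\langle\mathsf A,\mathsf B\rangle+2\|\mathsf B\|_F^2+2\langle\mathsf A,\mathsf C\rangle .$$
Subtracting $2\langle\mathsf A,\mathsf B+\mathsf C\rangle$ leaves $\frac12\|\mathsf A\|_F^2+\frac12\|\mathsf A+2\mathsf B\|_F^2$. This proves the first claim. Subtracting $\frac54\langle\mathsf A,\mathsf B+\mathsf C\rangle$ instead leaves at least $\frac34\langle\mathsf A,\mathsf C\rangle$, because $\frac{11}4<2\sqrt2$. This proves the second. ∎

Now let $\dim W=m-1$ and $t\in(0,1]$. Put $r=\sqrt t$, $\sigma=t/(m-1)$ and $q=q(t)$, and define $\Lambda,M$ from $t$ as in (3). Let $y=y_0-\mathbb Ey_0$, where $y_0\in W$ is a random vector with $|y_0|\le1$.

Choose a simplex ETF in $W$ minimizing $\rho^2=\mathbb E|y-w|^2$, where $w=re_Y$. Then $\rho^2\le2$ and $\mathbb Eww^\top=\sigma I$. Put
$$B_0=\mathbb E\big|\mathbb E[y\mid Y]\big|^2,\qquad R=\mathbb E|y|^2-B_0\le\rho^2,\qquad T=\max\{R,\tfrac38\rho^2\}.$$

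**Lemma A.5.** *We have $S(y)\ge\log Z(t)+\beta q(B_0-t)+\frac\Lambda M\,T$.*

*Proof.* Let $\Delta=y\cdot y'-w\cdot w'$ and $\chi(x)=e^x-1-x$. The density
$$\pi=e^{\beta w\cdot w'}/Z(t)=1-q+qm\mathbf 1_{Y=Y'}$$
has mean one given either argument. Let $\psi$ scale $y$, and put
$$\phi=\log\psi(y)+\tfrac12\log Z(t),\qquad D=\beta\Delta+\phi+\phi'.$$
Then $\mathbb E\pi e^D=1$, so
$$S(y)-\log Z(t)-\beta q(B_0-t)=-\mathbb E\pi D=\mathbb E\pi\chi(D)\ge(1-q)\,\mathbb E\chi(D).$$
It remains to prove $\mathbb E\chi(D)\ge\beta^2\sigma T/M$ for each of the two terms in the definition of $M$. Note that $\mathbb E'\Delta=0$.

**The term $1+\beta$.** Since $w\cdot w'=\sigma(m\mathbf 1_{Y=Y'}-1)$, expansion gives
$$\mathbb E\Delta^2=\|\mathbb Eyy^\top-\sigma I\|_F^2+2\sigma R.$$
Together with Lemma A.4, this shows $\mathbb E\Delta^2\ge2\sigma T$.

Also $y\cdot y'\ge-|y-y'|^2/4\ge-1$, so $\Delta\ge-2$. The conjugate of $\chi$ is $\chi^*(u)=(1+u)\log(1+u)-u$, and $\chi^*(u)/u^2=\int_0^1\frac{1-s}{1+su}ds$ is decreasing. Apply $\chi(D)\ge uD-\chi^*(u)$ with $u=\kappa\Delta/2$ and $\kappa=1-e^{-2\beta}$. This gives
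$$\mathbb E\chi(D)\ge\frac{2\beta\kappa-\chi^*(-\kappa)}4\,\mathbb E\Delta^2=\frac{\chi(-2\beta)}4\,\mathbb E\Delta^2\ge\frac{\beta^2\sigma T}{1+\beta},$$
where we used $\chi(-x)\ge x^2/(2+x)$ for $x\ge0$.

**The term $1600(1+\beta r)$.** Put $\beta_0=\beta/(1+18\beta r)$, so that $\beta_0r\le\frac1{18}$. Let $g$ be proportional to $e^{\beta_0\phi/\beta}$, with $\mathbb Eg=1$. Write $\mathbb E_g$ for expectation with each copy reweighted by $g$, and set
$$\eta=-\mathbb E\log g=\mathbb E(g-1-\log g),\qquad Q=\mathbb E_ge^{\beta_0\Delta}.$$
We have $\beta_0D/\beta=\beta_0\Delta+\log g+\log g'+c$ for a constant $c$. By convexity of $\chi$,
$$\frac{\beta_0}\beta\,\mathbb E\chi(D)\ge\mathbb E\chi\Big(\frac{\beta_0}\beta D\Big)=e^cQ-1-c+2\eta\ge\log Q+2\eta.\tag{13}$$
We bound the first three moments of $\Delta$ under $\mathbb E_g$.

*First moment.* Pinsker's inequality gives
$$\mathbb E_g\Delta\ge-|\mathbb E(g-1)w|^2\ge-2t\eta.$$
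Thus $\beta_0\mathbb E_g\Delta\ge-\eta/9$.

*Second moment.* The event $g<\frac12$ has probability at most $\eta/(\log2-\frac12)\le6\eta$. Let $\hat y=y\mathbf 1_{g\ge1/2}$. Since $\mathbb E'(w\cdot w')^2=\sigma t$,
$$\mathbb E(\hat y\cdot\hat y'-w\cdot w')^2\le4\mathbb E_g\Delta^2+12\sigma t\eta .$$
Apply Lemma A.4 to $\hat y$, and use $\mathbb E|y-\hat y|^2\le24\eta$. We get
$$\rho^2\le\frac8{3\sigma}\big(4\mathbb E_g\Delta^2+12\sigma t\eta\big)+48\eta\le\frac{11}\sigma\mathbb E_g\Delta^2+80\eta .$$

*Third moment.* Apply Lemma A.4 under $\mathbb E_g$, and let $x=\delta\cdot\delta'$. Then $\mathbb E_gx^3=|\mathbb E_g\delta^{\otimes3}|^2\ge0$. Since $|y|\le2$,
$$\Delta-x=Ow\cdot y'+y\cdot Ow'-2w\cdot w'\ge-6r.$$
Hence $\Delta^3-x^3\ge-6r(\Delta^2+\Delta x+x^2)\ge-9r(\Delta^2+x^2)$. It follows that $\mathbb E_g\Delta^3\ge-27r\,\mathbb E_g\Delta^2$.

Now use $e^s\ge1+s+s^2/2+s^3/6$ and $\beta_0^2\sigma\le\frac1{324}$. With $\eta_0=\beta_0^2\sigma\rho^2/44\le1$, the three bounds give
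$$Q\ge1-\frac\eta9+\frac{\beta_0^2}4\mathbb E_g\Delta^2\ge1+\eta_0-\frac\eta8 .$$
If $\eta\le\eta_0$, this yields $\log Q\ge\eta_0/2$. If $\eta>\eta_0$, use Jensen's bound $\log Q\ge-\eta/9$ instead. In both cases $\log Q+2\eta\ge\eta_0/2$. By (13),
$$\mathbb E\chi(D)\ge\frac{\beta\beta_0\sigma\rho^2}{88}\ge\frac{\beta^2\sigma T}{1600(1+\beta r)}.\qquad∎$$

### A.5 The Optimality of STSM

*Proof of Theorem 2.* Write $v=v_k$ and $A=A_k(\beta v)$. The centered class means sum to zero, so they lie in a subspace $W$ of dimension $m-1$. Decompose $X=y_0+z_0$ along $W\oplus W^\perp$, and let $y,z$ be the centered components. We use the notation of A.4 for $y$. Then
$$\mathbb E[z\mid Y]=0,\qquad V=1-B-B_0,\qquad \mathbb E|z|^2=V-R.$$

**Separating the components.** Let $\mu_y$ be the law of $y$, and let $\psi$ scale $y$. Let $\nu$ be the product of $\psi\mu_y$ with the uniform law on the sphere of radius $\sqrt v$ in $W^\perp$. Then
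$$K\nu(y+z)=\frac{\Phi_k(\beta\sqrt v\,|z|)}{\psi(y)},\qquad\langle\nu,\nu\rangle=\Phi_k(\beta v).$$
Lemma A.3 gives
$$H(X)\ge\beta B+S(y)+\mathbb Eh(|z|^2)-\log\Phi_k(\beta v).\tag{14}$$

**Fluctuation of the radius.** With $\bar z=\mathbb Ez_0$,
$$\mathbb E(|z_0|^2-|z|^2)^2=4\mathbb E(\bar z\cdot z)^2+|\bar z|^4\le4|\bar z|^2.$$
Also $\big||z_0|^2-v\big|=\big||y_0|^2-|w|^2\big|\le2|y_0-w|$, and $\mathbb E|y_0-w|^2=|\mathbb Ey_0|^2+\rho^2$. Therefore
$$\mathbb E(|z|^2-v)^2\le8(B+\rho^2).$$

**Combining the bounds.** Insert (12) and Lemma A.5 into (14). The terms involving $V-v$ cancel, because $B_0-t=-(V-v)-B$ and $q=\lambda+A$. Using $\beta A\le\zeta$, we obtain
$$F_\lambda-f(v)\ge\frac\Lambda MT+\beta(1-q)B-\zeta R-\frac{4\zeta^2}{k+2}(B+\rho^2).\tag{15}$$

By (4), $\zeta=\Lambda\Theta/k\le\Lambda/(2M)$. With $x=m\beta\sigma$, we also have
$$\frac\Lambda\beta=\frac x{e^x+m-1}\le\frac1e.\tag{16}$$
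We claim that $\zeta/(k+2)\le\frac1{16}$. If $M=1+\beta$, then $\zeta\le\frac1{2e}$, which suffices. Otherwise $r<\frac1{1600}$, so $k\ge3200\beta v/r\ge4\beta$, and again the claim holds.

Finally, $\beta(1-q)\ge\Lambda/M$ because $M\ge\beta\sigma$. Since $R+\rho^2/4\le\frac53T$, (15) becomes
$$F_\lambda-f(v)\ge\frac\Lambda M\Big(\frac T6+\frac{7B}8\Big)\ge\frac\Lambda{16M}(\rho^2+B).$$
This proves (5). An STSM with variance $v$ attains $f(v)$.

**Uniqueness.** At a minimizer, $\rho=B=0$. Thus $X=w+z$ with $|z|^2=v$. It follows that $V=v$ and $H(X)=\log\big(Z(t)\Phi_k(\beta v)\big)$.

Let $\nu_0$ be the embedding law of the STSM on the same simplex. The function $K\nu_0$ equals $Z(t)\Phi_k(\beta v)$ on the supports of both $\nu_0$ and the law $\mu$ of $X$. So equality holds in Lemma A.3(ii) for $X$ and $\nu_0$. Hence $\nu_0=c\psi_X\mu$, where $\psi_X$ scales $X$. Then $K\nu_0=c/\psi_X$, so $\psi_X$ is constant and $\mu=\nu_0$. Since $\Pi_WX=re_Y$ determines $Y$, the joint law is an STSM. ∎

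*Proof of Corollary 1.* For unit vectors $\theta_1,\dots,\theta_n\in W^\perp$, place every view of instance $j$ of class $i$ at $re_i+\sqrt v\,\theta_j$. This set has $V\le v$ and $J=0$. By (1) and Jensen's inequality,
$$\min\mathcal L-\log N\le f(v)+\log\frac{n^{-2}\sum_{j,l}e^{\beta v\,\theta_j\cdot\theta_l}}{\Phi_k(\beta v)}.\tag{17}$$

(a) For independent uniform $\theta_j$, the last term has expectation at most $e^\beta/n$.

For the faster rate, we use the theorem of Bondarenko et al. (2013). For $k\ge2$ and every $n\ge C_kL^{k-1}$, there are $n$ points on $S^{k-1}$ whose average integrates all polynomials of degree at most $L$ exactly. For these points, the last term of (17) is at most $\sum_{j>L}\beta^j/j!$. Take $L=\lfloor(n/C_k)^{1/(k-1)}\rfloor$.

(b) With equally many $\theta_j$ of each sign, the last term of (17) is zero. So the minimizers are exactly the sets with $J=0$ and $F_\lambda=f(v)$. Apply Theorem 2.

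(c) The parameter in (1) tends to $1-\alpha<1$. The functional $F_\lambda$ is jointly continuous in $\lambda$ and the law, since its kernel is continuous and positive on a compact set. By (17), every limit point has $F_{1-\alpha}\le f(v_k)$. Apply Theorem 2. ∎

### A.6 The Critical Dimension

*Proof of Theorem 3.* (a) A minimizing STSM must have variance $v=v_k$. Let $\nu$ be its embedding law, and let
$$\Gamma(x)=\frac{K\nu(x)}{Z(t)\Phi_k(\beta v)}.$$
Take a unit vector $x$ with $x\cdot e_1=r$, and mix a small point mass at $x$ into class 1. The derivative of $V$ is zero, and the derivative of $H$ is $\frac1m(\log\Gamma(x)+\Gamma(x)-1)$. Optimality therefore requires $\Gamma(x)\ge1$.

Let $\xi$ be the normalized projection of $-e_2$ onto $e_1^\perp$, which exists because $m\ge3$. Then
$$\sum_j\xi\cdot e_j=0,\qquad \sum_j(\xi\cdot e_j)^2=\frac m{m-1},\qquad \max_j\xi\cdot e_j\le\frac1{m-2}.$$
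Take $x=re_1+s\xi+\sqrt{v-s^2}\,\theta_0$, with $\theta_0$ a unit vector in $W^\perp$. As $s\to0$,
$$\log\Gamma(x)=\tfrac12\big(\Lambda-\beta A_k(\beta v)\big)s^2+O(s^3).$$
At $s=\sqrt v$, we have $\log\Gamma(x)\le\frac{\beta r}{m-2}-\log\Phi_k(\beta v)$. Hence
$$\beta A_k(\beta v)\le\Lambda,\qquad \log\Phi_k(\beta v)\le\frac{\beta r}{m-2}.\tag{18}$$

By (16) and (11), $A_k(\beta v)\le\frac1e<\frac38\le A_k(k/2)$. Since $A_k$ is increasing, $\beta v<k/2$. So (11) gives $A_k(s)\ge\frac{3s}{4k}$ on $[0,\beta v]$, and therefore $\log\Phi_k(\beta v)\ge\frac{3\beta^2v^2}{8k}$. Substituting these bounds in (18) proves (a).

(b) For small $c_0$ we have $\lambda<q(1)$, because $1-q(1)\le me^{-\beta}$. Put $x=\beta tm/(m-1)$.

Suppose that an STSM is optimal. By (2), (16) and (18),
$$1-\lambda=1-q+A_k(\beta v)\le\frac{m+x}{e^x+m-1}\le2me^{-x/2}.$$
Thus $\beta t\le C_\lambda\log m$, and $v\ge\frac12$ if $c_0$ is small. The second inequality of (a) now gives $k>c_1k_c$.

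Conversely, let $k\ge c_2k_c$. We may assume $c_0\le1$, so $k_c\ge\beta$. For large $c_2$, (2) and (11) give $1-q\ge(1-\lambda)/2$. Since $q\ge\lambda$,
$$e^x=1+\frac{mq}{1-q}\ge1+m\lambda\ge m^\lambda,$$
so $\beta t\ge\frac\lambda2\log m$. Consequently,
$$2M\Theta\le\frac{6400\,m}{1-\lambda}\Big(\frac1t+\frac\beta{\sqrt t}\Big)\le C_\lambda k_c .$$
For large $c_2$, Theorem 2 applies. ∎

### A.7 The Variance

*Proof of Theorem 4.* If $v_*\varepsilon=0$, Theorem 1 gives $V=v_*$. Assume otherwise. Constants below depend only on $m,\alpha,\tau$.

The number $v_*-V$ is the average of $G-G(v_*)$ over same-class pairs, so $|V-v_*|\le\sqrt m\,\|G-G(v_*)\|$. Put $E=G-G(V)$ and $\eta=\|E\|^2+B+J$. By (8) and (10),
$$|V-v_*|\le Cv_*\sqrt\varepsilon,\qquad\eta\le Cv_*^2\varepsilon.\tag{19}$$

Let $\mu_a$ be the mean of the class of $a$. Differentiate the loss along the tangent field
$$\dot u_a=\mu_a-(\mu_a\cdot u_a)u_a.$$
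If $\mathsf M$ is the matrix that averages within classes, then
$$\dot G_{ab}=(\mathsf MG)_{ab}+(\mathsf MG)_{ba}-\big((\mathsf MG)_{aa}+(\mathsf MG)_{bb}\big)G_{ab}.$$
At $G(V)$, this expression equals $-2V(1-V)\frac{dG(v)}{dv}$. We estimate the three terms of (1).

**The term $J$.** Within a class, $|\dot u_a-\dot u_b|\le2|u_a-u_b|$. Hence $|\dot J|\le4J$.

**The term $V$.** We have $\mu_a\cdot u_a=1-V+(\mathsf ME)_{aa}$. The last summand has mean zero and mean square at most $m\|E\|^2$. Hence
$$\dot V=-2\operatorname{avg}_a\big(|\mu_a|^2-(\mu_a\cdot u_a)^2\big)=-2V(1-V)+O(\eta).$$

**The term $H$.** Write $\dot H=\Psi(G)$, where
$$\Psi(G)=\beta\operatorname{avg}_{a,b}\omega_{ab}\dot G_{ab},\qquad\omega_{ab}=\frac{e^{\beta G_{ab}}}{\operatorname{avg}_ce^{\beta G_{ac}}}.$$
Put $s_{ab}^2=E_{ab}^2+\operatorname{avg}_c(E_{ac}^2+E_{bc}^2)$. Along the segment from $G(V)$ to $G$, the $j$th derivatives of $\omega_{ab}$ and $\dot G_{ab}$ are $O(s_{ab}^j)$ for $j=0,1,2$. Therefore
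$$\Psi(G)=\Psi(G(V))+L(E)+O(\|E\|^2),$$
where $L$ is a linear functional bounded by a constant times the largest absolute entry of its argument.

The functional $L$ is invariant under permutations of classes, of instances within a class, and of views within an instance. We may therefore replace $E$ by its average under these permutations. That average has zero diagonal, and its other entries are $O(B+J)$ by (9) with $v=V$. Thus $L(E)=O(\eta)$. Finally, $\Psi(G(V))=-2V(1-V)(\ell'(V)-\beta\lambda)$.

Adding the three terms, stationarity gives
$$V(1-V)\,|\ell'(V)|\le C\eta.\tag{20}$$
By (6), $\beta\lambda=\ell'(\bar v)-\ell'(v_*)\le3\beta^2(1-v_*)$, so $1-v_*\ge(1-\alpha)\tau/3$. If $\varepsilon$ is below a small constant, (19) then gives $V(1-V)\ge cv_*$. Now (6) and (20) give $|V-v_*|\le Cv_*\varepsilon$. For larger $\varepsilon$, this bound follows directly from (19).

For sharpness, let $\lambda=1-\alpha$ and take $d$ large enough for (4). As $n\to\infty$, Corollary 1(c) gives $V\to v_k$. Also $v_*\to v_\infty$, because $\ell(v)-\log N$ converges uniformly to $\log Z(1-v)-\beta+\beta\lambda v$. Expand (2) using (11) and
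$$q'=\frac{\beta(1-q)(1+(m-1)q)}{m-1}.$$
This yields
$$v_\infty-v_k=\frac{(m-1)\,v_\infty}{(1-\lambda)(1+(m-1)\lambda)\,k}+O(k^{-2}),$$
which is the stated formula. ∎

### A.8 Preventing Class Collapse

*Proof of Theorem 5.* (a) Here $v_*=0$, and $G(0)$ is feasible. Apply (8).

(b) By (7) with $v=0$, every set with $V=0$ has loss at least $\ell(0)$.

Start from the collapsed simplex. Since $d\ge m$, there is a unit vector $\theta_0$ orthogonal to it. Move two instances of class 1 to $\sqrt{1-s^2}\,e_1\pm s\theta_0$. The new set has $J=0$, $V\ge2s^2/(mn)$ and $B+\|G-G(0)\|^2=O(s^4)$. Since $\ell'(0)<0$, (7) shows that its loss is below $\ell(0)$ for small $s>0$. So every minimizer has $V>0$.

The variance of any one class differs from $v_*$ by at most $m\|G-G(v_*)\|$. By Theorem 1, this is at most $C_\tau mv_*/\sqrt k$, which proves the second claim.

(c) Apply Lemma A.3(i) and Lemma A.5 with $W=\mathbb R^d$, $y_0=X$ and $t=1$. Then $R=V$, $B_0=1-V-B$ and $M=1+\beta$. With $q=q(1)$,
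$$F_\lambda\ge\log Z(1)-\beta+\beta(1-q)B+\beta\Big(\lambda-q+\frac{1-q}{(1+\tau)(m-1)}\Big)V .$$
The coefficient of $V$ is positive in the stated range. By (a) we may assume $\lambda<q<1$, so the term involving $J$ in (1) is nonnegative. The collapsed simplex attains $F_\lambda=\log Z(1)-\beta$ with $J=0$. Hence every minimizer has $V=B=J=0$, and (7) with $v=0$ gives $G=G(0)$. ∎
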